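# Sharp oscillation bounds for Tikhonov regularized inertial primal-dual dynamics with power coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial primal-dual system of Sun, He and Long for smooth convex-concave bilinear saddle point problems that have a solution. The damping is $\alpha/t^q$ with $\alpha>1$ and $0<q<1$, the time scaling is $t^r$ with $r\ge0$, and the Tikhonov parameter is $c/t^p$ with $c,p>0$. We find all $\nu\ge1$ for which the $\nu$-variation of the trajectory is bounded by the size of the initial data and of the minimal norm solution, up to a constant independent of the problem and its dimension. For $p<1+q+r$ the condition is $\nu\ge\max\{2,\frac{2+r-p}{2(1-q)}\}$. For $p=1+q+r$ it is $\nu\ge2$ and $\nu>\alpha p/c$. For larger $p$ no exponent works. In the first two cases the trajectory converges strongly to the minimal norm solution, and we obtain the exact worst-case exponent for its number of oscillations. Slowly vanishing regularization can sustain oscillations: if $p-r<4q-2$, the quadratic variation is infinite for some finite-dimensional problem with Lipschitz gradients. Evaluating the Tikhonov term at a slightly extrapolated point restores the exponent $2$ for all $p<1+q+r$.

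## 1 Introduction

Inertial dynamics are a standard model for accelerated saddle point methods, and a vanishing Tikhonov term is a standard way to make them select a particular solution. We ask how much such a trajectory can oscillate on the way to its limit.

Consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$
Throughout, $\mathcal X,\mathcal Y$ are real Hilbert spaces and $K$ is a bounded linear operator. The functions $f,g$ are convex and differentiable, with gradients that are Lipschitz on bounded sets. The set $\Omega$ of saddle points is nonempty, and $z^*$ is its element of minimal norm.

He, Hu and Fang [2] studied second-order primal-dual dynamics for (1) with general damping, scaling and extrapolation. Sun, He and Long [1] regularized both variables. With time scaling $t^r$, their system is the case $\lambda=0$ of
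$$\begin{cases}\ddot x+\dfrac{\alpha}{t^q}\dot x+t^r\Big(\nabla_x\mathcal L(x,y+\theta\dot y)+\dfrac c{t^p}(x+\lambda\theta\dot x)\Big)=0,\\[2mm] \ddot y+\dfrac{\alpha}{t^q}\dot y-t^r\Big(\nabla_y\mathcal L(x+\theta\dot x,y)-\dfrac c{t^p}(y+\lambda\theta\dot y)\Big)=0,\end{cases}\qquad \theta(t)=\frac{t^q}{\alpha-1}.\tag{2}$$
Here $t\ge t_0>0$, $\alpha>1$, $0<q<1$, $c,p>0$ and $r,\lambda\ge0$. We have added the term with $\lambda$. It is a Hessian-driven damping of the Tikhonov term alone, and it needs no second derivatives of $f$ or $g$.

Write $z=(x,y)$. The selection theorem of [1] concerns $\liminf\|z(t)-z^*\|$, and gives a limit if the trajectory eventually stays on one side of a sphere. The authors close by noting pronounced oscillations and proposing Hessian-driven damping against them. For minimization, the lower-limit result of [3] has been followed by full convergence theorems [4, 5]. For saddle point problems, Zhang and Zhang [6] obtained convergence for a related system under a condition on the motion of the regularized saddle point. Hessian-damped systems are studied in [7–10]. In particular, Li and Xiao [10] proved strong convergence together with fast rates at the critical regularization $c/t^2$.

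To our knowledge, these works do not bound the number of oscillations uniformly over problems. Such a bound cannot come from a rate for $\|z(t)-z^*\|$, because no uniform rate exists (see the proof of Theorem 4.2). In the mean ergodic theorem the same obstacle is overcome by variation inequalities [11, 12], and we adopt that measure. For $1\le\nu<\infty$ and an interval $I$, put
$$V_\nu(z;I)=\sup\Big(\sum_i\|z(t_{i+1})-z(t_i)\|^\nu\Big)^{1/\nu},$$
where the supremum is over finite increasing sequences in $I$. Let $V_\nu(z)=V_\nu(z;[t_0,\infty))$ and
$$\mathcal R=\|z^*\|+\|z(t_0)\|+\|\dot z(t_0)\|+\|\nabla\mathcal L(z(t_0))\|.$$
We call $\nu$ *admissible* if
$$V_\nu(z)\le C\mathcal R\tag{3}$$
for every problem (1) and every solution of (2), with $C$ depending only on $\nu$ and the parameters $\alpha,q,r,p,c,\lambda,t_0$. In that case a trajectory makes at most $(C\mathcal R/\Delta)^\nu$ successive moves of size $\Delta$.

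We determine the admissible exponents for all values of the parameters.

**(a)** If $p<1+q+r$ and $\lambda=0$, then $\nu$ is admissible if and only if
$$\nu\ge\max\Big\{2,\ \frac{2+r-p}{2(1-q)}\Big\}.$$
For each $\nu$ below the second quantity, a single finite-dimensional trajectory has $V_\nu(z)=\infty$.

**(b)** If $p<1+q+r$ and $\lambda>0$, then $\nu$ is admissible if and only if $\nu\ge2$.

**(c)** If $p=1+q+r$, then $\nu$ is admissible if and only if $\nu\ge2$ and $\nu>\alpha p/c$. If $p>1+q+r$, no $\nu$ is admissible.

Whenever $p\le1+q+r$, the proofs also give $z(t)\to z^*$ strongly, with no hypothesis on the trajectory.

The upper bounds use an energy that involves no saddle point. It is built from a time average of the saddle operator, in the spirit of the transportation formula for enlargements [13] and of Zames–Falb multipliers [14]. For the main lower bound we prescribe a curve and interpolate a convex function along it, as was done for cycles of the heavy-ball method in [15]. Our curve is quasi-periodic with decaying amplitude, and Diophantine frequencies make the interpolation possible.

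Section 2 collects the tools. Section 3 proves the variation bounds and strong convergence. Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

On $\mathcal H=\mathcal X\times\mathcal Y$ define
$$F(z)=f(x)+g(y),\qquad Sz=(K^*y,-Kx),\qquad A=\nabla F+S.$$
Then $\langle Sz,z\rangle=0$, the operator $A$ is monotone and continuous, $\|Az\|=\|\nabla\mathcal L(z)\|$, and $\Omega=A^{-1}(0)$. We set
$$s=p-r,\qquad \kappa=\frac c{\alpha p},\qquad \epsilon=\frac c{t^p}.$$
The positive constants $C,c_1,c_2,\dots$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\nu$ and the parameters unless stated otherwise.

The quantity $V_\nu(\cdot;I)$ is a seminorm. It is nonincreasing in $\nu$ and subadditive over adjacent closed intervals, and $V_1$ is the length. Put $[e]_I=\sup_I\|e\|+V_\nu(e;I)$.

**Lemma 2.1.** *Let $e:I\to\mathcal H$ be locally Lipschitz.*

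(i) $V_\nu(e;I)^\nu\le4^\nu\int_I\|e\|^{\nu-1}\|e'\|$.

(ii) *If $\sup_I\|e\|\le M$ and $V_1(e;I)\le ML$ with $L\ge1$, then $[e]_I\le3ML^{1/\nu}$.*

(iii) *If $\nu\ge2$ and $I$ is the union of consecutive intervals $I_0,I_1,\dots$, then $V_\nu(e;I)\le3(\sum_n[e]_{I_n}^2)^{1/2}$.*

*Proof.* (i) An increment of size $d$ has an endpoint of norm at least $d/2$. During the increment, the curve covers a length of at least $d/4$ within distance $d/4$ of that endpoint. This contributes at least $(d/4)^\nu$ to the integral.

(ii) We have $V_\nu^\nu\le(2M)^{\nu-1}V_1$.

(iii) The increments lying within single intervals contribute at most $(\sum[e]_{I_n}^\nu)^{1/\nu}$. Of the other increments, at most one starts and at most one ends in each $I_n$. Apply Minkowski's inequality and $\nu\ge2$. ∎

For $\mu>0$, let $\zeta_\mu$ be the unique solution of $A\zeta_\mu+\mu\zeta_\mu=0$. It is classical that $\|\zeta_\mu\|\le\|z^*\|$ and that $\zeta_\mu\to z^*$ strongly as $\mu\to0$ [18, Theorem 23.44]. We will use the identity
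$$2\langle\mu_1z_1-\mu_2z_2,z_1-z_2\rangle=(\mu_1+\mu_2)\|z_1-z_2\|^2+(\mu_1-\mu_2)(\|z_1\|^2-\|z_2\|^2).\tag{4}$$

**Lemma 2.2.** *For $\mu_1>\mu_2>0$,*
$$\|\zeta_{\mu_1}-\zeta_{\mu_2}\|^2\le\frac{\mu_1-\mu_2}{\mu_1+\mu_2}\big(\|\zeta_{\mu_2}\|^2-\|\zeta_{\mu_1}\|^2\big).\tag{5}$$
*The curve $\mu\mapsto\zeta_\mu$ is locally Lipschitz and has $2$-variation at most $\|z^*\|$. Almost everywhere,*
$$\mu\|\partial_\mu\zeta_\mu\|\le\|z^*\|,\qquad \mu\|\partial_\mu\zeta_\mu\|^2\le-\tfrac12\partial_\mu\|\zeta_\mu\|^2.$$

*Proof.* Monotonicity of $A$ and (4) give (5), and the variation bound follows by telescoping. The last factor in (5) is at most $2\|z^*\|\|\zeta_{\mu_1}-\zeta_{\mu_2}\|$, which gives the Lipschitz bound. For the last inequality, divide (5) by $(\mu_1-\mu_2)^2$ and let $\mu_2\to\mu_1$. ∎

The next result is due to Azagra and Mudarra [16]. See [17] for finite sets.

**Lemma 2.3.** *Let $E\subset\mathbb R^n$, $f:E\to\mathbb R$, $G:E\to\mathbb R^n$ and $L>0$. Suppose that for all $x,\bar x\in E$,*
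$$f(\bar x)-f(x)-\langle G(x),\bar x-x\rangle\ge\tfrac1{2L}\|G(\bar x)-G(x)\|^2.$$
*Then $f$ extends to a convex function on $\mathbb R^n$ whose gradient is Lipschitz and equals $G$ on $E$.*

We now change time to $\sigma=\frac{\alpha-1}{1-q}t^{1-q}$, with initial value $\sigma_0$. From here on a prime denotes $d/d\sigma=\theta\,d/dt$. System (2) becomes
$$z''+(1+\delta)z'+b\big(\nabla F(z)+S(z+z')+\epsilon z\big)=0,\tag{6}$$
where
$$b=\theta^2t^r,\qquad \delta=\delta_0-\frac q{(1-q)\sigma}+\lambda b\epsilon,\qquad\delta_0=\frac1{\alpha-1}.$$
Define scalar functions $\mu,\eta$ and a vector function $h$ by
$$\mu'+\mu=\epsilon,\qquad h'+h=\nabla F(z)+S(z+z'),\qquad \eta'+\eta=\langle h',z'\rangle,$$
with $\mu=\epsilon$, $h=Az$ and $\eta=0$ at $\sigma_0$. Finally, put
$$a=b\mu,\qquad u=-z'-b(h+\mu z).$$
Both $b$ and $\epsilon$ are multiples of powers of $\sigma$. Variation of constants and one integration by parts give
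$$\mu^{(j)}=\epsilon^{(j)}\big(1+O(1/\sigma)\big)\quad(j=0,1,2),\qquad a\asymp t^{2q-s}.\tag{7}$$

**Proposition 2.1.** *For all initial data, (2) has a unique global solution. Along it, $\eta\ge0$ and*
$$\langle h-Aw,z-w\rangle\ge-\eta\qquad\text{for all }w\in\mathcal H,\tag{8}$$
$$u'+u=(\delta-a)z'+\frac{b'}b(u+z'),\tag{9}$$
$$\Big(b\eta+\frac12\|z'\|^2\Big)'=\Big(\frac{b'}b-1\Big)b\eta+\langle u-\delta z'-b\mu'z,z'\rangle.\tag{10}$$
*On every interval $[\sigma_0,\sigma_1]$ we have $b\eta+\|z\|^2+\|z'\|^2+\|u\|^2\le C\mathcal R^2$, where $C$ may also depend on $\sigma_1$.*

*Proof.* Take the maximal solution given by the Cauchy–Lipschitz theorem. The function $\tilde h=h-Sz$ satisfies $\tilde h'+\tilde h=\nabla F(z)$ and $\langle\tilde h',z'\rangle=\langle h',z'\rangle$. For fixed $w$, let
$$\Phi=F(w)-F(z)-\langle\tilde h,w-z\rangle+\eta.$$
Convexity gives $\Phi(\sigma_0)\ge0$ and
$$\Phi'+\Phi=F(w)-F(z)-\langle\nabla F(z),w-z\rangle\ge0.$$
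Hence $\Phi\ge0$ at all times and for all $w$. Choosing $w=z(\sigma)$ gives $\eta(\sigma)\ge0$. Adding $F(z)-F(w)-\langle\nabla F(w),z-w\rangle\ge0$ to $\Phi\ge0$ gives (8), since $S$ is skew.

By (6) and the definitions,
$$b(h+\mu z)'=-z''-(1+\delta)z'+az'-b(h+\mu z)=-z''+(a-\delta)z'+u.$$
This yields (9). It also yields $bh'=-z''-\delta z'+u-b\mu'z$, and hence (10).

By (9), (10) and $\eta\ge0$, the function $U=b\eta+\frac12(\|z\|^2+\|z'\|^2+\|u\|^2)$ satisfies $U'\le CU$ on bounded intervals. Moreover $U(\sigma_0)\lesssim\mathcal R^2$. Gronwall's lemma gives the stated bound, and therefore global existence. ∎

The data $f,g,K$ do not appear in (9) and (10). This is why the constants below do not depend on the problem.

## 3 Variation bounds and strong convergence of the trajectory

In this section $s\le1+q$. We work on $[\sigma_1,\infty)$, where $\sigma_1$ depends only on $\nu$ and the parameters and will be enlarged finitely many times. By Proposition 2.1, the earlier part of the trajectory has length $O(\mathcal R)$. We may assume that $\delta\ge\delta_0/2$ and $\mu'<0$. Write
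$$\zeta=\zeta_{\mu(\sigma)},\qquad e=z-\zeta,\qquad m=t^{\min\{0,2q-s\}}\asymp\min\{1,a\}.$$
The energy and its dissipation are
$$W=b\eta+\frac12\|z'\|^2+\frac{\|u\|^2}{2(\delta+a)},\qquad D=b\eta+\frac{\|u-\delta z'\|^2+\delta a\|z'\|^2}{\delta+a}.$$

**Lemma 3.1.** *For $\sigma\ge\sigma_1$,*
$$W'+D\le\frac C\sigma W+b|\mu'|\langle z,z'\rangle,\tag{11}$$
$$D\gtrsim mW,\qquad \|e\|^2\lesssim\frac W{am}.\tag{12}$$

*Proof.* The logarithmic derivatives of $b$ and $\delta+a$ are $O(1/\sigma)$. Thus (9) and (10) give
$$W'=-b\eta-\delta\|z'\|^2+\frac{2\delta\langle u,z'\rangle-\|u\|^2}{\delta+a}-b\mu'\langle z,z'\rangle+O(W/\sigma).$$
The first three terms add up to $-D$, which proves (11).

The first bound in (12) follows from
$$\frac{\delta a}{\delta+a}\gtrsim m,\qquad \frac\delta a\lesssim\frac1m,\qquad \|u\|^2\le2\|u-\delta z'\|^2+2\delta^2\|z'\|^2.$$
For the second, take $w=\zeta$ in (8) to get $a\|e\|^2\le b\eta-\langle u+z',e\rangle$. Hence
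$$a\|e\|^2\le2b\eta+\frac{\|u+z'\|^2}a\lesssim\frac{1+a}aW\asymp\frac Wm.\qquad∎$$

We begin with slowly vanishing regularization.

**Theorem 3.1.** *Let $s<1+q$. Then $z(t)\to z^*$ strongly, and*
$$\|z-\zeta\|\lesssim\mathcal R\,t^{-\min\{1-q,\,1+q-s\}}.\tag{13}$$
*If $\lambda=0$, every $\nu\ge\max\{2,\frac{2-s}{2(1-q)}\}$ is admissible. If $\lambda>0$, every $\nu\ge2$ is admissible.*

*Proof.* Put
$$\Lambda=m\sigma\asymp t^{\min\{1-q,\,1+q-s\}},\qquad X=\frac W{b|\mu'|}\asymp\frac{\sigma W}a.$$
Then $\Lambda\to\infty$, and (12) gives
$$\frac{\sigma D}a\gtrsim mX,\qquad\|e\|^2\lesssim\frac X\Lambda.\tag{14}$$
Divide (11) by $b|\mu'|$. By (7), the error terms are $O(X/\sigma)=O(mX/\Lambda)$. For large $\sigma_1$ the dissipation absorbs them, so
$$X'+c_1\frac{\sigma D}a\le\frac12(\|z\|^2)'.\tag{15}$$
For large $\sigma_1$ we also have $\frac12\|z\|^2\le\|z^*\|^2+\|e\|^2\le\|z^*\|^2+\frac12X$. Integrating (15) therefore gives
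$$X+\|z\|^2\lesssim\mathcal R^2,\qquad\int_{\sigma_1}^\infty\frac{\sigma D}a\,d\sigma\lesssim\mathcal R^2.\tag{16}$$

Next let $\psi=\frac12(\|z\|^2-\|\zeta\|^2)$ and $Y=X-\psi$. By (14) and (16),
$$|\psi|\le C\mathcal R\|e\|\le\tfrac12X+C\mathcal R^2/\Lambda.$$
Lemma 2.2 gives $(\|\zeta\|^2)'\lesssim\mathcal R^2/\sigma$. Since $m/\Lambda=1/\sigma$, inequalities (14) and (15) imply
$$Y'+c_2mY\le C\mathcal R^2/\sigma.$$
On the other hand, $(1/\Lambda)'+c_2m/\Lambda\ge c_2/(2\sigma)$ for large $\sigma$. Comparison with a large multiple of $\mathcal R^2/\Lambda$ gives $Y\le C\mathcal R^2/\Lambda$. Hence $X\lesssim\mathcal R^2/\Lambda$ and $\|e\|\lesssim\mathcal R/\Lambda$. This proves (13) and the convergence.

From (14), (16), the definition of $D$, and the bound $\int\sigma\|\zeta'\|^2\,d\sigma\lesssim\mathcal R^2$ of Lemma 2.2, we obtain
$$\int_{\sigma_1}^\infty\frac{\Lambda^2}\sigma\|e\|^2\,d\sigma\lesssim\mathcal R^2,\qquad\int_{\sigma_1}^\infty\frac{\sigma\delta}{\delta+a}\|e'\|^2\,d\sigma\lesssim\mathcal R^2.$$
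Let $\nu\ge2$. Lemma 2.1(i), the bound $\|e\|^{\nu-2}\lesssim(\mathcal R/\Lambda)^{\nu-2}$ and the Cauchy–Schwarz inequality give
$$V_\nu(e;[\sigma_1,\infty))^\nu\lesssim\mathcal R^\nu\sup_{\sigma\ge\sigma_1}\Lambda^{1-\nu}\Big(1+\frac a\delta\Big)^{1/2}.$$
If $\lambda>0$ or $s\ge2q$, then $a/\delta$ is bounded and the supremum is finite. Otherwise the expression under the supremum is comparable to $t^{1-s/2-\nu(1-q)}$. This is bounded when $\nu\ge\frac{2-s}{2(1-q)}$. Since $V_\nu(\zeta)\le\|z^*\|$, inequality (3) follows. ∎

We turn to the critical case $s=1+q$. Here $\Lambda$ is bounded, so the preceding absorption is unavailable. Suppose that $\nu\ge2$ and $\nu\kappa>1$, and fix $k$ with
$$1/\nu<k<\min\{\kappa,1\}.$$
Introduce the increasing time variable $\tau=\kappa/\mu$. By (7) and the definition of $\kappa$,
$$\tau\asymp\sigma^{p/(1-q)},\qquad a\asymp\frac{\tau'}\tau\asymp\frac1\sigma,\qquad\delta=\delta_0+O(1/\sigma),\qquad\frac b{\tau'}=\frac{a\tau}{\kappa\tau'}=1+\delta_0+O(1/\sigma).\tag{17}$$
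Let $\tau_j=2^j\tau(\sigma_1)$, and let $\zeta^j$ be the value of $\zeta$ at $\tau=\tau_j$. Let $I_n$ be the interval on which $\tau_n\le\tau\le\tau_{n+1}$. For $0\le j\le n$, put
$$d_{j,n}=\big(\|\zeta^{n+2}\|^2-\|\zeta^j\|^2\big)^{1/2}\le\|z^*\|.$$
We compare $z$ with first-order Tikhonov flows (cf. [19]), restarted on the Tikhonov curve at each dyadic time:
$$\partial_\tau w_j+Aw_j+\frac\kappa\tau w_j=0,\qquad w_j(\tau_j)=\zeta^j.$$

**Lemma 3.2.** *Each $w_j$ exists for all $\tau\ge\tau_j$. For $\tau_j\le\tau\le\tau_{n+1}$,*
$$\|w_j-\zeta\|\lesssim d_{j,n},\qquad\tau\|\partial_\tau w_j\|\lesssim d_{j,n}(\tau/\tau_j)^{1-k}.\tag{18}$$
*If $j<n$, then $\|w_j-w_{j+1}\|\lesssim2^{-k(n-j)}d_{j,n}$ on $I_n$.*

*Proof.* Write $w=w_j$ and $d=d_{j,n}$. Monotonicity and Lemma 2.2 give
$$\frac12\partial_\tau\|w-\zeta\|^2\le-\frac\kappa\tau\|w-\zeta\|^2+\|\partial_\tau\zeta\|\|w-\zeta\|\le\frac\tau{4\kappa}\|\partial_\tau\zeta\|^2\le\frac1{8\kappa}\partial_\tau\|\zeta\|^2.$$
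This proves the first bound and global existence. By monotonicity, $\tau^\kappa\|w_j-w_{j+1}\|$ is nonincreasing for $\tau\ge\tau_{j+1}$. Together with the first bound, this proves the last assertion.

Let $U=\tau^2\|\partial_\tau w\|^2$, so that $U(\tau_j)=0$. Differentiate the equation and use $\langle\partial_\tau(Aw),\partial_\tau w\rangle\ge0$. Almost everywhere,
$$\partial_\tau U\le\frac{2(1-\kappa)}\tau U+\kappa\,\partial_\tau\|w\|^2.$$
(A related velocity estimate appears in [10].)

Put $\mu_+=\kappa/\tau_{n+2}\le\mu/2$. By (5) and the first bound, $\|w-\zeta^{n+2}\|\lesssim d$. Monotonicity between $w$ and $\zeta^{n+2}$, together with (4), gives
$$\tfrac12(\mu-\mu_+)\big(\|w\|^2-\|\zeta^{n+2}\|^2\big)\le\|\partial_\tau w\|\,\|w-\zeta^{n+2}\|.$$
Hence $\|w\|^2-\|\zeta^j\|^2\le Cd\sqrt U+d^2$. For every $\varepsilon\in(0,1)$, integration and Young's inequality now give
$$(1-\varepsilon)U(\tau)\le2(1-\kappa)_+\int_{\tau_j}^\tau\frac{U(\xi)}\xi\,d\xi+C_\varepsilon d^2.$$
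Choose $\varepsilon$ with $(1-\kappa)_+\le(1-\varepsilon)(1-k)$ and apply Gronwall's lemma. ∎

**Lemma 3.3.** *There are $M$ and $\sigma_1$, depending only on $\nu$ and the parameters, with the following property. For a $C^1$ curve $w$, put*
$$v=z-w,\qquad E=(1+\delta_0)w'+b(Aw+\mu w),\qquad H=\frac{1+\delta_0}2\|v\|^2-\langle u,v\rangle+MW.$$
*Then, for $\sigma\ge\sigma_1$, we have $H\asymp\|v\|^2+W$ and*
$$H'+2k\frac{\tau'}\tau H+c_3W\le C\big(\|w'\|^2+\sigma\|E\|^2+\sigma^{-4}\|w\|^2\big).\tag{19}$$

*Proof.* Multiplying (8) by $b$ gives
$$\langle u+z'-(1+\delta_0)w',v\rangle+a\|v\|^2\le b\eta-\langle E,v\rangle.$$
By (9) and (17), $u=\delta_0z'-u'+O(\sqrt W/\sigma)$. Therefore $Q=H-MW$ satisfies
$$Q'+a\|v\|^2\le b\eta-\langle u,z'\rangle+\langle u,w'\rangle+\big(\|E\|+C\sqrt W/\sigma\big)\|v\|.$$
We have $\langle u,z'\rangle\ge\frac\delta2\|z'\|^2-CD$ and $W\lesssim D+\|z'\|^2$. Thus
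$$b\eta-\langle u,z'\rangle\le C_1D-c_4W.$$
Take $M\ge C_1$ so large that $H\asymp\|v\|^2+W$. Add $M$ times (11), in which $b|\mu'|\asymp\sigma^{-2}$. This gives
$$H'+a\|v\|^2+c_4W\le C\sqrt W\Big(\|w'\|+\frac{\|v\|}\sigma+\frac{\|w\|}{\sigma^2}\Big)+\frac C\sigma W+\|E\|\|v\|.$$
For $\varepsilon>0$ and large $\sigma$, Young's inequality yields
$$H'+\Big(a-\frac\varepsilon\sigma\Big)\|v\|^2+\frac{c_4}2W\le C_\varepsilon\big(\|w'\|^2+\sigma\|E\|^2+\sigma^{-4}\|w\|^2\big).$$
Finally, $H\le(\frac{1+\delta_0}2+\varepsilon)\|v\|^2+C_\varepsilon W$, while $a\sim(1+\delta_0)\kappa\,\tau'/\tau$ by (17). Since $k<\kappa$, we obtain (19) by taking first $\varepsilon$ small and then $\sigma_1$ large. ∎

**Theorem 3.2.** *Let $s=1+q$. Then $z(t)\to z^*$ strongly, and every $\nu\ge2$ with $\nu>1/\kappa$ is admissible.*

*Proof.* First apply (19) with $w\equiv z^*$. Then $E=az^*$, and the right side is $O(\mathcal R^2/\sigma)$. Since $\tau'/\tau\asymp1/\sigma$, it follows that
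$$\|z\|^2+W\lesssim\mathcal R^2\qquad(\sigma\ge\sigma_1).\tag{20}$$

Fix $n$, and put
$$l_n=\Big\lfloor\frac{n(1-q)}{2p}\Big\rfloor,\qquad L=2^{l_n},\qquad j=n-l_n\ge0.$$
On $I_n$ we have $\tau/\tau_j\asymp L$ and $\sigma\asymp L^2$. Apply (19) with $w=w_j$. By (17) and (18),
$$\|E\|\lesssim\|w_j'\|/\sigma,\qquad\|w_j'\|\lesssim\mathcal R(\tau/\tau_j)^{1-k}/\sigma,\qquad\|w_j\|\lesssim\mathcal R.$$
Hence
$$\big((\tau/\tau_j)^{2k}H\big)'+c_3(\tau/\tau_j)^{2k}W\le C\mathcal R^2(\tau/\tau_j)^2\sigma^{-2}.$$
Because $p>1-q$, the right side is comparable to an increasing function. Its integral from $\tau=\tau_j$ to the end of $I_n$ is therefore $O(\mathcal R^2)$. By (20), $H\lesssim\mathcal R^2$ at $\tau=\tau_j$. Consequently,
$$\sup_{I_n}\|z-w_j\|^2+\int_{I_n}\|z'\|^2\,d\sigma\lesssim\mathcal R^2L^{-2k}.$$
By the Cauchy–Schwarz inequality and (18), both $z$ and $w_j$ have length $O(\mathcal RL^{1-k})$ on $I_n$. With $\vartheta=k-1/\nu>0$, Lemma 2.1(ii) gives
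$$[z-w_j]_{I_n}\lesssim\mathcal R\,2^{-\vartheta l_n}.$$

On $I_n$, decompose
$$e=(z-w_j)+\sum_{i=j}^{n-1}(w_i-w_{i+1})+(w_n-\zeta).$$
By Lemma 3.2, $w_i-w_{i+1}$ has norm $O(2^{-k(n-i)}d_{i,n})$ and length $O(2^{(1-k)(n-i)}d_{i,n})$ on $I_n$. By Lemmas 3.2 and 2.2, $w_n-\zeta$ has norm and length $O(d_{n,n})$ there. Thus Lemma 2.1(ii) gives
$$[e]_{I_n}\lesssim\mathcal R\,2^{-\vartheta l_n}+\sum_{l=0}^n2^{-\vartheta l}d_{n-l,n}.$$
The numbers $\|\zeta^n\|^2$ are nondecreasing and bounded by $\|z^*\|^2$. Telescoping gives $\sum_{n\ge l}d_{n-l,n}^2\le(l+2)\|z^*\|^2$. By Minkowski's inequality,
$$\Big(\sum_n[e]_{I_n}^2\Big)^{1/2}\lesssim\mathcal R+\|z^*\|\sum_{l\ge0}2^{-\vartheta l}\sqrt{l+2}\lesssim\mathcal R.$$
Lemmas 2.1(iii) and 2.2 now give (3). The last estimate also shows that $e\to0$. A suitable $\nu$ exists for every $\kappa>0$, so $z(t)\to z^*$ for every $c>0$. ∎

## 4 Sharpness of the exponents

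All examples in this section are finite-dimensional. The first shows that the slow decrease of the Tikhonov term can sustain fast oscillations against the damping.

**Theorem 4.1.** *Let $\lambda=0$ and $1\le\nu<\frac{2-s}{2(1-q)}$. There are $n$ and a convex function $f:\mathbb R^n\to\mathbb R$, with Lipschitz gradient and a minimizer, such that (2) with $K=0$ and $g=0$ has a solution with $V_\nu(z)=\infty$.*

*Proof.* The hypothesis implies $s<2q$. Fix $\ell\in(0,p]$ and then an integer $J\ge2$ such that
$$\nu(1-q+\ell)\le1-\frac s2,\qquad\frac4{J-1}\Big(1-\frac s2\Big)\le\frac\ell2.\tag{21}$$

*Step 1: the frequencies.* Put $\omega_1=2$. For an integer $k\ge1$, the set of $(\omega_2,\dots,\omega_J)\in[2,3]^{J-1}$ with $\max_j\operatorname{dist}(k\omega_j/2,\mathbb Z)\le k^{-2/(J-1)}$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma, we can fix a point with $\omega_2$ irrational that lies in only finitely many of these sets. Then
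$$\max_j\operatorname{dist}(k\omega_j/2,\mathbb Z)\gtrsim|k|^{-2/(J-1)}\qquad(k\in\mathbb Z\setminus\{0\}).$$
If $|\varphi|>\pi/2$ and $k$ is an integer nearest to $\varphi/\pi$, then
$$\operatorname{dist}\Big(\frac{k\omega_j}2,\mathbb Z\Big)\le\operatorname{dist}\Big(\frac{\omega_j\varphi}{2\pi},\mathbb Z\Big)+\frac32\operatorname{dist}\Big(\frac{\omega_1\varphi}{2\pi},\mathbb Z\Big).$$
Define $\Sigma(\varphi)=\sum_{j=1}^J(\omega_j^2-1)(1-\cos\omega_j\varphi)$. Since $1-\cos2\pi\xi\ge8\operatorname{dist}(\xi,\mathbb Z)^2$, we obtain
$$\min\{1,\varphi^2\}(1+|\varphi|)^{-4/(J-1)}\lesssim\Sigma(\varphi)\lesssim\min\{1,\varphi^2\}.\tag{22}$$
For $|\varphi|\le\pi/2$, the lower bound comes from the term $j=1$.

*Step 2: the curve.* Identify $\mathbb R^{2J+1}$ with $\mathbb R\times\mathbb C^J$. Put
$$\rho=t^{q-1-\ell},\qquad\phi=\frac{\sqrt c}{1-s/2}\,t^{1-s/2},\qquad x_0=1-t^{-\ell},\qquad x_j=\rho e^{i\omega_j\phi}\quad(1\le j\le J).$$
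We work on $[t_1,\infty)$ with $t_1\ge\max\{t_0,1\}$ large. There $\dot\phi^2=t^r\epsilon$ and $t^{-1}\le t^{-q}\le\dot\phi$. The curve $x$ solves the first equation of (2) precisely when $\nabla f(x(t))$ equals
$$G(t):=-t^{-r}(\ddot x+\alpha t^{-q}\dot x)-\epsilon x.$$
The component $G_0$ is a finite sum of powers with leading term $-\epsilon$. Hence $|G_0|\lesssim\epsilon$ and $\dot G_0\asymp\epsilon/t$. For $j\ge1$ we have $G_j=\gamma_je^{i\omega_j\phi}$, where $\gamma_j=\epsilon\rho(\omega_j^2-1)+\tilde\gamma_j$ and
$$\tilde\gamma_j=-t^{-r}\big[\ddot\rho+\alpha t^{-q}\dot\rho+i\omega_j(2\dot\rho\dot\phi+\rho\ddot\phi+\alpha t^{-q}\rho\dot\phi)\big].$$
The leading term of $\gamma_j$ is real, and
$$|\gamma_j|+t|\dot\gamma_j|\lesssim\epsilon\rho,\qquad|\tilde\gamma_j|+t|\dot{\tilde\gamma}_j|\lesssim\epsilon\rho\,t^{-q}/\dot\phi.\tag{23}$$
The curve is injective, so we may define $f(x(t))=\int_{t_1}^t\langle G,\dot x\rangle$. To apply Lemma 2.3, we must show that
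$$B(t,\bar t):=\int_t^{\bar t}\langle G(v)-G(t),\dot x(v)\rangle\,dv\gtrsim\|G(\bar t)-G(t)\|^2\qquad(t,\bar t\ge t_1).\tag{24}$$
Write $B=B_0+B_1$, where $B_0$ is the contribution of the coordinate $x_0$.

*Step 3: the case $t/2\le\bar t\le2t$.* In this step, $\epsilon$ and $\rho$ without an argument are evaluated at $t$. Put
$$\chi=t^{-q}|\bar t-t|,\qquad N=\min\{1,|\phi(\bar t)-\phi(t)|\}.$$
Note that $|\bar t-t|/t\lesssim N$. From $\dot G_0\asymp\epsilon/t$ and $\dot x_0\asymp t^{-1-\ell}$ we get
$$B_0\asymp\epsilon t^{-2-\ell}(\bar t-t)^2=\epsilon\rho^2t^\ell\chi^2.$$
For $v$ between $t$ and $\bar t$, let $\varphi=\phi(v)-\phi(t)$. The $j$-th term in the integrand of $B_1$ is
$$\operatorname{Re}\Big\{\big[\gamma_j(v)-\gamma_j(t)+\gamma_j(t)(1-e^{-i\omega_j\varphi})\big]\big[\dot\rho(v)-i\omega_j\rho(v)\dot\phi(v)\big]\Big\}.$$
By (23), the first bracket is $O(\epsilon\rho N)$, and its imaginary part is
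$$\epsilon\rho(\omega_j^2-1)\sin\omega_j\varphi+O(\epsilon\rho\,t^{-q}N/\dot\phi).$$
Since $|\dot\rho|\lesssim\rho/t$, the integrand of $B_1$ equals
$$\epsilon\rho\,\rho(v)\frac d{dv}\Sigma(\varphi)+O(\epsilon\rho^2t^{-q}N).$$
Integrating by parts and using the upper bound in (22), we find
$$B_1=\epsilon\rho\,\rho(\bar t)\,\Sigma\big(\phi(\bar t)-\phi(t)\big)+O(\epsilon\rho^2\chi N).$$
We have $|\phi(\bar t)-\phi(t)|\lesssim t^{1-s/2}$. So (21) and (22) give $\Sigma(\phi(\bar t)-\phi(t))\gtrsim t^{-\ell/2}N^2$. Moreover,
$$\chi N\le t^{-\ell/4}(t^\ell\chi^2+t^{-\ell/2}N^2).$$
For large $t_1$ the error term is therefore absorbed, and
$$B\gtrsim\epsilon\rho^2(t^\ell\chi^2+t^{-\ell/2}N^2).$$
On the other hand,
$$\|G(\bar t)-G(t)\|^2\lesssim\epsilon^2\rho^2(t^{2\ell}\chi^2+N^2).$$
Since $\epsilon t^\ell\le c$, inequality (24) holds in this case.

*Step 4: the remaining pairs.* Let $T=\min\{t,\bar t\}$, so that $\max\{t,\bar t\}>2T$. Both $G_0$ and $x_0$ are increasing. Keeping only the part $[T,2T]$ of the integral gives
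$$B_0\gtrsim\epsilon(T)T^{-\ell}.$$
By (23), $|\langle G_j(v),\dot x_j(v)\rangle|\lesssim\epsilon(v)\rho(v)^2v^{-q}$ for $j\ge1$. Hence
$$|B_1|\lesssim\int_T^\infty\epsilon(v)\rho(v)^2v^{-q}\,dv+\epsilon(T)\rho(T)^2\lesssim\epsilon(T)T^{-2\ell}.$$
Also $\|G(\bar t)-G(t)\|^2\lesssim\epsilon(T)^2\lesssim\epsilon(T)T^{-\ell}$. Thus (24) holds for large $t_1$.

*Step 5: conclusion.* Lemma 2.3 provides a convex $f$ with Lipschitz gradient such that $\nabla f(x(t))=G(t)$ for $t\ge t_1$. As $t\to\infty$, we have $x(t)\to(1,0)$ and $G(t)\to0$, so $(1,0)$ minimizes $f$. The pair $(x,0)$ solves (2) on $[t_1,\infty)$. It extends backwards to $t_0$ because $\nabla f$ is globally Lipschitz.

For large integers $k$, let $T_k$ satisfy $\phi(T_k)=k\pi/2$. Then $x_1(T_k)=(-1)^k\rho(T_k)$ and $T_k\asymp k^{1/(1-s/2)}$. By (21), $\rho(T_k)^\nu\gtrsim1/k$. Hence $V_\nu(z)=\infty$. ∎

*Remark 4.1.* The proof needs only $0<q\le1$, $s<2q$ and (21). It therefore applies to the equation
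$$\ddot x+\frac\alpha t\dot x+\nabla f(x)+\frac c{t^p}x=0,\qquad0<p<2,$$
studied in [3]. For that equation and every finite $\nu$, some convex $f$ with Lipschitz gradient in finite dimension has a convergent trajectory of infinite $\nu$-variation.

**Theorem 4.2.** *If $s\le1+q$, no $\nu<2$ is admissible.*

*Proof.* Take $K=0$, $g=0$ and zero initial data. For $\omega\in(0,1]$, let $x_\omega$ be the scalar solution for $f(x)=\frac\omega2(x-1)^2$. By Theorems 3.1 and 3.2, $x_\omega(t)\to1$ as $t\to\infty$. By continuous dependence, $x_\omega\to0$ on bounded intervals as $\omega\to0$.

Starting from $T_0=t_0$, choose inductively $\omega_j$ and $T_j>T_{j-1}$ with
$$|x_{\omega_j}(T_{j-1})|\le\tfrac14,\qquad x_{\omega_j}(T_j)\ge\tfrac34.$$
For $f(x)=\sum_{j=1}^n\frac{\omega_j}2(x_j-n^{-1/2})^2$, the solution has coordinates $n^{-1/2}x_{\omega_j}$. Thus $\mathcal R\le2$, whereas $V_\nu(z)\ge\frac12n^{1/\nu-1/2}\to\infty$. ∎

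The last obstruction comes from the rotation produced by the bilinear coupling.

**Theorem 4.3.** *Suppose that $s>1+q$, or that $s=1+q$ and $2\le\nu\le1/\kappa$. For $\mathcal L(x,y)=\omega(x-1)y$ on $\mathbb R\times\mathbb R$ with zero initial data, we have $\mathcal R=1+\omega$, and $V_\nu(z)\to\infty$ as $\omega\downarrow0$.*

*Proof.* Identify $z$ with $x-iy$. Equation (6) reads
$$z''+(1+\delta)z'+i\omega b(z+z'-1)+b\epsilon z=0.\tag{25}$$
Let $\kappa_0=\kappa$ if $s=1+q$, and $\kappa_0=0$ otherwise. Then $\kappa_0\le\frac12$ and $\nu\kappa_0\le1$. The entire function
$$\Psi(\xi)=i\xi\int_0^1v^{\kappa_0}e^{i\xi(v-1)}\,dv$$
satisfies $\Psi(0)=0$ and $\partial_\xi\Psi+i(\Psi-1)+\kappa_0\Psi/\xi=0$.

If $\kappa_0=0$, then $\Psi=1-e^{-i\xi}$. Otherwise, integration by parts gives
$$\Psi(\xi)=1-\kappa_0\,\xi^{-\kappa_0}e^{-i\xi}\int_0^\xi v^{\kappa_0-1}e^{iv}\,dv,$$
and the integral tends to $\Gamma(\kappa_0)e^{i\pi\kappa_0/2}\ne0$. In both cases $|\Psi(\pi j+\pi)-\Psi(\pi j)|\gtrsim j^{-\kappa_0}$ for large $j$. Hence
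$$\sum_{j\ge1}|\Psi(\pi j+\pi)-\Psi(\pi j)|^\nu=\infty.\tag{26}$$

Put
$$\Theta=\frac{\omega\,t^{1+q+r}}{\alpha(1+q+r)},\qquad w=\Psi(\Theta).$$
Then $(1+\delta_0)\Theta'=\omega b$, and $\omega\kappa/\Theta=\epsilon$ when $s=1+q$. Substituting $w$ into (25) leaves the residual
$$E=w''+(\delta-\delta_0+i\omega b)w',$$
with the additional term $b\epsilon w$ when $s>1+q$.

Fix $\Theta_1>0$, and let constants depend on it. While $\Theta\le\Theta_1$,
$$|w|+\sigma|w'|+\sigma^2|w''|\lesssim\Theta,\qquad|\delta-\delta_0|+\omega b\lesssim1/\sigma.$$
When $s>1+q$, the function $b\epsilon$ is an integrable power of $\sigma$. So in both cases $|E|\lesssim\Theta\,\sigma^{-1-\varepsilon}$ for some $\varepsilon>0$. By dominated convergence, $\int_{\{\Theta\le\Theta_1\}}|E|\,d\sigma\to0$ as $\omega\to0$.

Let $v=z-w$ and $\mathcal E=|v+v'|^2+(\delta+b\epsilon)|v|^2$. Fix $\sigma_1$ beyond which $\delta\ge\delta_0/2$. Multiply the equation for $v$ by the conjugate of $v+v'$ and take real parts. Since $(\delta+b\epsilon)'=O(\sigma^{-2})$, we obtain
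$$\mathcal E'\le C\sigma^{-2}\mathcal E+2|E|\sqrt{\mathcal E}\qquad(\sigma\ge\sigma_1).$$
By continuous dependence, $\mathcal E(\sigma_1)\to0$ as $\omega\to0$. Gronwall's lemma shows that $z-\Psi(\Theta)\to0$ uniformly on $\{\sigma\ge\sigma_1,\ \Theta\le\Theta_1\}$. As $\Theta_1$ is arbitrary, (26) proves the claim. ∎

**Corollary 4.1.** *An exponent $\nu\in[1,\infty)$ is admissible if and only if one of the following holds:*

(i) $p<1+q+r$, $\lambda=0$ *and* $\nu\ge\max\{2,\frac{2+r-p}{2(1-q)}\}$;

(ii) $p<1+q+r$, $\lambda>0$ *and* $\nu\ge2$;

(iii) $p=1+q+r$, $\nu\ge2$ *and* $\nu>\alpha p/c$.

*Let $N_\Delta(z)$ be the largest number of non-overlapping time intervals whose endpoint values of $z$ are at distance at least $\Delta$. For admissible $\nu$,*
$$N_\Delta(z)\le C(\mathcal R/\Delta)^\nu\qquad\text{for all }\Delta>0.$$
*No such uniform bound holds with an exponent below the infimum of the admissible ones. For $p>1+q+r$ it holds with no finite exponent.*

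*Proof.* The classification combines Theorems 3.1, 3.2 and 4.1–4.3. The upper bound follows from $N_\Delta\Delta^\nu\le V_\nu^\nu$.

Conversely, suppose that a uniform bound on $N_\Delta$ holds with exponent $\nu_1$. Then all increments are $O(\mathcal R)$. Grouping them by dyadic size gives (3) for every $\nu\ge1$ with $\nu>\nu_1$. The classification then gives the last two assertions. ∎

*Remark 4.2.* The first experiment of [1] uses $q=0.8$, $r=0.5$ and $p$ between $0.8$ and $1.4$. For these parameters the optimal exponent runs from $4.25$ down to $2.75$, and any $\lambda>0$ lowers it to $2$. These are worst-case values and say nothing about the particular test function used there. In Theorem 4.3 the functions $f$ and $g$ are affine, so damping driven by $\nabla^2f$ and $\nabla^2g$ cannot remove that obstruction.

## 5 Conclusion

For system (2) with power coefficients, we have determined all exponents for which the variation of the trajectory is bounded uniformly over problems. The Tikhonov curve always has $2$-variation at most $\|z^*\|$, so any exponent above $2$ is created by the dynamics. This happens in two ways. Slow regularization can sustain inertial oscillations, which the term with $\lambda>0$ removes. Fast regularization leaves the rotation of the bilinear coupling too weakly damped.

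Two questions remain open. The dimension in Theorem 4.1 grows as $\nu$ approaches the threshold, and we do not know the optimal exponent in a fixed dimension. We have also not treated time scalings other than powers.
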